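# A Short Proof of the Path-Matching Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorems of Cunningham and Geelen on path-matchings: the existence criterion, the min-max formula, the two polyhedral descriptions, and total dual integrality of the system for independent path-matchings. The graph and the two matroids are arbitrary. The proof chooses an extremal optimal dual solution and rounds it in one step. It uses no theorem on matchings, matroid intersection, network flows, or total unimodularity.

## 1 Introduction

Tutte [20] characterized the graphs that have a perfect matching. Edmonds [5] described the matching polytope by linear inequalities, and Cunningham and Marsh [4] showed that his system is totally dual integral. The corresponding results on matroid intersection are due to Edmonds [6]. Cunningham and Geelen [3] united the two theories by means of path-matchings. Here we derive their theorems from one rounding argument, which occupies Section 3.

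Let $G=(V,E)$ be a finite loopless graph, and let $V$ be partitioned into sets $T_1,T_2,R$, where neither $T_1$ nor $T_2$ spans an edge. For $i=1,2$, put $V_i=T_i\cup R$, and let $M_i$ be a matroid on $T_i$ with rank function $r_i$. A set $K\subseteq E$ is an *independent path-matching* if

- each component of $(V,K)$ that has an edge is a path with one end in $V_1$, the other end in $V_2$, and its interior in $R$;
- for $i=1,2$, the vertices of $T_i$ met by $K$ form an independent set of $M_i$.

The vector $\psi^K\in\mathbf R^E$ has value 2 on each edge that lies within $R$ and is by itself a component of $(V,K)$. It has value 1 on the other edges of $K$, and 0 elsewhere. When both matroids have rank $r$, we call $K$ *basic* if it consists of $r$ paths from $T_1$ to $T_2$ and a perfect matching of the rest of $R$.

We write $\gamma(S)$ for the set of edges with both ends in $S$, and $\delta(S)$ for the set of edges with exactly one end in $S$. The sum of the entries of a vector $x$ over a set $F$ is $x(F)$. A set is *odd* if its cardinality is odd, and $\mathrm{odd}(H)$ counts the components of a graph $H$ with an odd vertex set. A family of sets is *laminar* if any two members are nested or disjoint.

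### The existence theorem

Sets $D_1\subseteq V_1$ and $D_2\subseteq V_2$ form a *stable pair* if every edge $uv$ with $u\in D_1$ and $v\in D_2$ has both ends in $D_1\cap D_2$.

**Theorem 1.1** ([3, Theorem 1.1]) *Let $M_1,M_2$ have rank $r$. A basic path-matching exists if and only if every stable pair satisfies*
$$r_1(T_1\setminus D_1)+r_2(T_2\setminus D_2)+|R\setminus(D_1\cup D_2)|\ \ge\ r+\mathrm{odd}(G[D_1\cap D_2]).$$

This is a consequence of a min-max formula, in which the ranks may differ.

**Theorem 1.2** ([3, Theorem 1.9]) *The largest value of $\psi^K(E)$ for an independent path-matching $K$ equals the least value, for a stable pair $(D_1,D_2)$, of*
$$\beta(D_1,D_2)=r_1(T_1\setminus D_1)+r_2(T_2\setminus D_2)+|R\setminus(D_1\cup D_2)|+|R|-\mathrm{odd}(G[D_1\cap D_2]).$$

**Proof of Theorem 1.1 from Theorem 1.2:** Every independent path-matching $K$ has $\psi^K(\delta(v))\le2$ for $v\in R$, and $\psi^K(\delta(T_i))\le r$ for $i=1,2$. Equality holds throughout exactly when $K$ is basic. Summing, we get $\psi^K(E)\le|R|+r$, with equality exactly when $K$ is basic. So a basic path-matching exists if and only if $\beta(D_1,D_2)\ge|R|+r$ for all stable pairs. ∎

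### Polyhedra

**Theorem 1.3** ([3, Theorem 1.4]) *Let $M_1,M_2$ have rank $r$. The convex hull of the vectors $\psi^K$ of basic path-matchings is described by*
$$\begin{aligned}
x(\delta(v))&=2&&(v\in R)&&(1)\\
x(\delta(T_i))&=r&&(i=1,2)&&(2)\\
x(\delta(S))&\ge r&&(T_1\subseteq S\subseteq V_1)&&(3)\\
x(\delta(S))&\ge2&&(S\subseteq R,\ S\text{ odd})&&(4)\\
x(\delta(A))&\le r_i(A)&&(A\subseteq T_i,\ i=1,2)&&(5)\\
x&\ge0.&&&&(6)
\end{aligned}$$

The polynomial-time algorithms of [3], for existence and for maximum weight, come from applying the ellipsoid method to this system. We have nothing to change in that deduction.

**Theorem 1.4** ([3, Theorem 1.7]) *The convex hull of the vectors $\psi^K$ of independent path-matchings is described by*
$$\begin{aligned}
x(\delta(v))&\le2&&(v\in R)&&(7)\\
x(\gamma(S))&\le|S\cap R|&&(T_i\subseteq S\subseteq V_i,\ i=1,2)&&(8)\\
x(\gamma(S))&\le|S|-1&&(S\subseteq R,\ S\text{ odd})&&(9)\\
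x(\delta(A))&\le r_i(A)&&(A\subseteq T_i,\ i=1,2)&&(10)\\
x&\ge0.&&&&(11)
\end{aligned}$$

**Proof of Theorem 1.3 from Theorem 1.4:** Assume (1) and (2). The identity
$$2x(\gamma(S))+x(\delta(S))=\sum_{v\in S}x(\delta(v))$$
makes (4) equivalent to (9). Since $\delta(S)=\delta(V\setminus S)$, it also makes (3) equivalent to (8), for either value of $i$. Thus (1)–(6) defines the face of the polytope (7)–(11) on which (1) and (2) hold. The vectors $\psi^K$ in this face are those with $K$ basic. ∎

Given $c\in\mathbf Z^E$, let (D) be the dual of the problem of maximizing $cx$ subject to (7)–(11). It has nonnegative variables $y_v,h^i_S,z_S,w^i_A$ for (7), (8), (9), (10), respectively. It requires, for each edge $e$, that the variables of the inequalities involving $x_e$ sum to at least $c_e$.

**Theorem 1.5** ([3, Theorem 4.1]) *For every $c\in\mathbf Z^E$, problem (D) has an integral optimal solution; that is, (7)–(11) is totally dual integral. The solution can be chosen so that the supports of $h^1,h^2,z$ together form a laminar family, and the supports of $w^1$ and $w^2$ are chains.*

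### Covers

We work with another form of (D). An *arc* is an orientation $(u,v)$ of an edge $uv$ with $u\in V_1$ and $v\in V_2$. An edge within $R$ gives two arcs, and every other edge gives one. Let $\Omega$ be the family of odd subsets of $R$ of size at least three.

A *cover* of $c$ is a triple of nonnegative vectors $p\in\mathbf R^{V_1}$, $q\in\mathbf R^{V_2}$, $z\in\mathbf R^\Omega$ such that every arc $(u,v)$ satisfies
$$p_u+q_v+\sum(z_S:u,v\in S)\ \ge\ c_{uv}.\tag{12}$$
Its *cost* is
$$m_1(p)+m_2(q)+p(R)+q(R)+\sum_{S\in\Omega}(|S|-1)z_S,$$
where $m_i(\cdot)$ is the largest weight of an independent set of $M_i$ under the given weights.

**Theorem 1.6** *Let $c\in\mathbf Z^E$. Among the covers of $c$ of minimum cost there is an integral one such that the support of $z$ is laminar and $p-q$ is constant on each of its members.*

Section 2 deduces Theorems 1.5, 1.4 and 1.2 from this result, and Section 3 proves it. Apart from basic linear programming, the only outside result needed is that of Edmonds and Giles [7]: a polytope defined by a rational totally dual integral system with integral right-hand side has integral extreme points.

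### Earlier proofs

In [3], Theorem 1.3 comes first. Its proof combines the matroid intersection polytope theorem, the max-flow min-cut theorem, and an induction that shrinks an odd set and then recombines path-matchings with perfect matchings. A doubling construction gives Theorem 1.4. A second induction, with uncrossing and total unimodularity, leads to Theorem 1.5, and from there to Theorems 1.2 and 1.1.

For the unweighted problem there are a linear-algebraic argument of Lovász for free matroids (see [3], [17]), a combinatorial proof by Frank and Szegő [9], and an algorithm of Spille and Weismantel [18]. The more general even factors are treated by Pap and Szegő [14] and Pap [13], with matroids by Iwata and Takazawa [11], and with weights by Király and Makai [12]. The closest result to Theorem 1.6 is the dual integrality theorem that Takazawa [19] obtains from a primal-dual algorithm for weighted independent even factors. Our contribution is the proof, which treats weights and matroids together without augmenting, shrinking, or recombining path-matchings.

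Several ingredients are borrowed. Separate potentials for tails and heads are standard for even factors, and the terms $m_1,m_2$ come from Frank's weight splitting [8]. The uncrossing in Lemma 3.1 follows [3] and the non-algorithmic proofs of the Cunningham–Marsh theorem [10], [15]. Lemma 3.2 recovers a weak form of the tight odd circuits in Edmonds' algorithm [5]. Chandrasekaran, Végh and Vempala [2] also use a secondary objective to obtain structured dual solutions for matching. Rounding with a single random threshold is a known way to prove integrality; see Bertsimas, Teo and Vohra [1].

## 2 Proofs of the polyhedral and min-max theorems

We first recall the greedy formula. Let $p\ge0$, list $T_i$ as $t_1,\dots,t_n$ in nonincreasing order of $p$, and put $A_j=\{t_1,\dots,t_j\}$ and $p_{t_{n+1}}=0$. Then
$$m_i(p)=\sum_{j=1}^n(p_{t_j}-p_{t_{j+1}})\,r_i(A_j).\tag{13}$$
Indeed, the weight of an independent set $I$ is the same sum with $|I\cap A_j|$ in place of $r_i(A_j)$. We have $|I\cap A_j|\le r_i(A_j)$, and successively extending bases of $A_1,A_2,\dots$ gives equality for all $j$. For integral $p$, the sum equals $\sum_{k\ge1}r_i(\{t\in T_i:p_t\ge k\})$.

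**Proof of Theorem 1.5 from Theorem 1.6:** Given a feasible solution of (D), keep $z_S$ for $S\in\Omega$ and define
$$\begin{aligned}
p_v&=y_v+\sum(h^2_S:v\in S)&&(v\in R),\qquad&p_t&=\sum(w^1_A:t\in A)&&(t\in T_1),\\
q_v&=y_v+\sum(h^1_S:v\in S)&&(v\in R),&q_t&=\sum(w^2_A:t\in A)&&(t\in T_2).
\end{aligned}\tag{14}$$
For an arc $(u,v)$, every variable in the constraint of (D) for $uv$ is counted on the left of (12). So $(p,q,z)$ is a cover. Since $m_1(p)\le\sum r_1(A)w^1_A$, and likewise for $q$, its cost is at most the objective value of the given solution.

Conversely, take the cover of Theorem 1.6. Keep $z$, and put $y_v=\min(p_v,q_v)$ and $d_v=p_v-q_v$ for $v\in R$. Start with the other variables at zero. For each integer $k\ge1$, add 1 to the entries of $h^1,h^2,w^1,w^2$ indexed, respectively, by
$$T_1\cup\{v\in R:d_v\le-k\},\quad T_2\cup\{v\in R:d_v\ge k\},\quad\{t\in T_1:p_t\ge k\},\quad\{t\in T_2:q_t\ge k\},$$
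omitting an addition when the set in braces is empty. Then (14) holds, and by (13) the objective value equals the cost of the cover.

To check the constraint for an edge, orient it as an arc $(u,v)$, with $d_u\le d_v$ if both ends are in $R$. Every set in the support of $h^1$ that contains $v$ also contains $u$. Every set in the support of $h^2$ that contains $u$ also contains $v$. Hence the constraint is exactly (12).

This integral solution is therefore feasible, and by the first paragraph it is optimal. The supports of $h^1,h^2,w^1,w^2$ are chains, and the members of the first are disjoint from those of the second. Since $d$ is constant on each set in the support of $z$, the supports of $h^1,h^2,z$ together are laminar. ∎

The proof also shows that the optimal value of (D) is the minimum cost of a cover.

**Proof of Theorem 1.4 from Theorem 1.5:** Let $K$ be an independent path-matching. Clearly $\psi^K$ satisfies (7), (10) and (11). Replace each edge of value 2 by its two arcs, and direct the other paths from $V_1$ to $V_2$. The resulting arcs have distinct tails in $V_1$ and distinct heads in $V_2$, which gives (8). If a set $S\subseteq R$ spans at least $|S|$ of these arcs, then they partition $S$ into directed circuits. These all have length two, so $S$ is even. This gives (9).

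Now let $x$ be an extreme point of the polytope (7)–(11). It is integral by the theorem of Edmonds and Giles. By (7) and (10), each component of its support is an edge of value 2 within $R$, a circuit of 1's within $R$, or a path of 1's with its interior in $R$. The circuits are even by (9). No path has both ends in the same $T_i$, by (8). The vertices met in $T_i$ are independent, by (10).

Replace the values on each circuit alternately by 2 and 0, in the two possible ways. Likewise replace the value 1 on each one-edge path within $R$ by 2 and by 0. This expresses $x$ as the average of two vectors of independent path-matchings. ∎

**Proof of Theorem 1.2:** Take $c=(1,\dots,1)$. By Theorem 1.4 and duality, the maximum of $\psi^K(E)$ is the minimum cost of a cover. For a stable pair, put $D=D_1\cap D_2$. Then
$$\beta(D_1,D_2)=r_1(T_1\setminus D_1)+r_2(T_2\setminus D_2)+|R\setminus D_1|+|R\setminus D_2|+\sum_C2\lfloor|C|/2\rfloor,\tag{15}$$
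where $C$ runs over the vertex sets of the components of $G[D]$.

Each stable pair gives a cover of cost (15). Put $p=1$ on $V_1\setminus D_1$ and on the even components, $q=1$ on $V_2\setminus D_2$, and $z_C=1$ for the components $C\in\Omega$. All other entries are zero.

Conversely, take the cover of Theorem 1.6, and let $D_1=\{v\in V_1:p_v=0\}$ and $D_2=\{v\in V_2:q_v=0\}$. By (12), an edge $uv$ with $u\in D_1$ and $v\in D_2$ lies within a set in the support of $z$. As $p-q$ is constant there, $-q_u=p_v$. So both numbers vanish and $u,v\in D$. Thus the pair is stable.

By integrality, the first four terms of (15) are at most the corresponding terms of the cost. Each component $C$ with $|C|\ge2$ lies in a single maximal member $S$ of the support of $z$, because those members are disjoint and every edge of $G[D]$ lies within one of them. The components within $S$ contribute at most $2\lfloor|S|/2\rfloor\le(|S|-1)z_S$ to (15). Hence $\beta(D_1,D_2)$ is at most the cost. ∎

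**Remark** Let both matroids have rank $r$. It is asked in [3] whether the system consisting of (1), (2) and (8)–(11), with (8) imposed only for $i=1$, is totally dual integral. It is. Turning an inequality into an equation preserves total dual integrality [16, Theorem 22.2], so the system with both values of $i$ has the property. For $T_1\subseteq S\subseteq V_1$ we have
$$x(\gamma(V\setminus S))=x(\gamma(S))+x(\gamma(V_1))+x(\delta(T_2))-x(\delta(T_1))-\sum_{v\in S\cap R}x(\delta(v)),$$
and the corresponding right-hand sides combine to $|R\setminus S|$. So each inequality (8) with $i=2$ is the sum of two with $i=1$ and an integral combination of the equations, and can be dropped.

## 3 Integral covers

In this section we prove Theorem 1.6. Fix $c\in\mathbf Z^E$, and choose a cover $(p,q,z)$ such that

(a) its cost is minimum;

(b) subject to (a), $p(R)+q(R)$ is maximum;

(c) subject to (a) and (b), $\sum(|S|-1)^2z_S$ is maximum.

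Such a cover exists. Indeed, (a) becomes a linear program if each $m_i$ is replaced by a variable bounding the weights of all independent sets. The linear functions in (b) and (c) are bounded on its optimal face.

Let $\mathcal L$ be the support of $z$, and let $d=p-q$ on $R$. The *slack* of an arc is the left side of (12) minus the right side, and an arc of slack zero is *tight*. Below, an instruction to change $z_S$ for a singleton $S$ is to be ignored. This is harmless, since such a set spans no arc and has $|S|-1=0$.

**Lemma 3.1** *The family $\mathcal L$ is laminar.*

**Proof:** Suppose that $S,U\in\mathcal L$ are neither nested nor disjoint. Lower $z_S$ and $z_U$ by $\varepsilon=\min(z_S,z_U)$.

If $|S\cap U|$ is even, raise $z_{S\setminus U}$ and $z_{U\setminus S}$ by $\varepsilon$, and raise both $p$ and $q$ by $\varepsilon$ on $S\cap U$. If $|S\cap U|$ is odd, raise $z_{S\cap U}$ and $z_{S\cup U}$ by $\varepsilon$.

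In both cases no slack decreases and the cost is unchanged. The first case contradicts (b). The second leaves $p,q$ unchanged and increases the sum in (c) by $2\varepsilon|S\setminus U||U\setminus S|$, again a contradiction. ∎

For $S\in\mathcal L$, let $a_S=\sum(z_U:U\supseteq S)$. The next lemma is the main step. It implies that all vertices of $S$ behave alike under rounding.

**Lemma 3.2** *For each $S\in\mathcal L$, the function $d$ is constant on $S$, and the numbers $p_v+q_v+a_S$ $(v\in S)$ are integers of the same parity.*

**Proof:** We use induction on $|S|$. The *children* of $S$ are the maximal members of $\mathcal L$ properly contained in $S$, together with the singletons of the remaining vertices of $S$. They partition $S$ into odd sets, so their number is odd and at least three. By induction, on each child $d$ is constant and $p+q$ is constant modulo 2.

Let $H$ be the graph whose nodes are the children, two being adjacent if some edge between them has both of its arcs tight. For an edge $uv$ within $R$, the slack of $(u,v)$ minus the slack of $(v,u)$ is $d_u-d_v$. Consequently,
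$$\text{if }(u,v)\text{ is tight, then }d_u\le d_v,\text{ with equality exactly when }(v,u)\text{ is tight.}\tag{16}$$

**Claim 1** *$H$ is connected, and $d$ is constant on $S$.*

Some component of $H$ has an odd number of nodes. Their union $W$ is odd, and by (16), $d$ takes a single value $\lambda$ on $W$. Suppose that $W\ne S$, and put
$$P=\{v\in S\setminus W:d_v\le\lambda\},\qquad Q=\{v\in S\setminus W:d_v>\lambda\}.$$
Lower $z_S$ by $\varepsilon$ and raise $z_W$ by $\varepsilon$. Raise $p$ on $P$, and $q$ on $Q$, by $\varepsilon$. The cost is unchanged, since $|S|=|W|+|P|+|Q|$.

An arc $(u,v)$ loses slack only if $u\in W\cup Q$, $v\in W\cup P$, and $u,v$ are not both in $W$. Then $d_u\ge\lambda\ge d_v$. If this arc were tight, (16) would show that $d_u=d_v=\lambda$ and that $(v,u)$ is tight. The first fact gives $u\in W$, and the second then gives $v\in W$, which is impossible. So for small $\varepsilon>0$ we have a cover, contradicting (b). This proves Claim 1.

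**Claim 2** *$H$ is not bipartite.*

Otherwise $H$ has colour classes $\mathcal X,\mathcal Y$ with $|\mathcal X|>|\mathcal Y|\ge1$. Lower $z_S$ by $\varepsilon$. For $C\in\mathcal X$, raise $z_C$ by $\varepsilon$. For $C\in\mathcal Y$, lower $z_C$ by $\varepsilon$ and raise both $p$ and $q$ by $\varepsilon$ on $C$.

The only arcs that lose slack join two different members of $\mathcal X$. None of them is tight, since by Claim 1 and (16) it would then give an edge of $H$. So for small $\varepsilon>0$ we have a cover. The cost changes by $\varepsilon$ times
$$-(|S|-1)+\sum_{C\in\mathcal X}(|C|-1)+\sum_{C\in\mathcal Y}(|C|+1)=1-|\mathcal X|+|\mathcal Y|\le0,$$
while $p(R)+q(R)$ increases. This contradicts (a) or (b), and proves Claim 2.

Now put $\sigma_v=p_v+q_v+a_S$, and label each child by the common value of $\sigma$ on it in $\mathbf R/2\mathbf Z$. If $uv$ gives an edge of $H$, then adding the equations (12) for its two arcs yields $\sigma_u+\sigma_v=2c_{uv}$. So the labels of adjacent nodes are negatives of each other. Going around an odd circuit of $H$, we find a label equal to its own negative, that is, 0 or 1. Since $H$ is connected, every node has this label. ∎

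**Proof of Theorem 1.6:** For $\theta\in[0,1)$, define nonnegative integral vectors $p',q'$ by
$$p'_v=\lfloor p_v+\theta\rfloor\quad(v\in V_1),\qquad q'_v=\lceil q_v-\theta\rceil\quad(v\in V_2).$$
The entries of $p'-p$ lie in $(\theta-1,\theta]$, and those of $q'-q$ lie in $[-\theta,1-\theta)$. Hence
$$|(p'_u+q'_v)-(p_u+q_v)|<1\qquad(u\in V_1,\ v\in V_2).\tag{17}$$

Let $S$ be a maximal member of $\mathcal L$. By Lemma 3.2, on $S$ the difference $p-q$ is constant and the sum $p+q$ is constant modulo 2. So each of $p$ and $q$ is constant modulo 1 on $S$, and each of $p'-p$ and $q'-q$ is constant on $S$. We may therefore define, independently of $v\in S$,
$$z'_S=(p_v+q_v+z_S)-(p'_v+q'_v).$$
This is an integer by Lemma 3.2, because $z_S=a_S$. It exceeds $-1$ by (17), so it is nonnegative.

For all other $S\in\Omega$, put $z'_S=z_S$. These too are integers. For if $S\in\mathcal L$ and $U$ is the smallest member of $\mathcal L$ properly containing $S$, then $z_S=a_S-a_U$, which is an integer by Lemma 3.2 applied to $S$ and $U$ at a vertex of $S$.

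An arc within a maximal member of $\mathcal L$ keeps its slack. Any other arc $(u,v)$ has $p_u+q_v\ge c_{uv}$, so $p'_u+q'_v\ge c_{uv}$ by (17) and integrality. Thus $(p',q',z')$ is an integral cover. The support of $z'$ is contained in $\mathcal L$, and $p'-q'$ is constant on each of its members.

Finally, let $\theta$ be uniformly distributed. The expectations of $p'$ and $q'$ are $p$ and $q$, and so the expectation of $z'$ is $z$. A nonincreasing order of $T_1$ for $p$ is also one for every $p'$. Hence (13) expresses $m_1(p)$ and all the $m_1(p')$ by the same linear function, and the same holds for $m_2$. The expected cost of $(p',q',z')$ is therefore the cost of $(p,q,z)$, and some $\theta$ gives a cover of minimum cost. ∎
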